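# Learnability of Mean Payoff in an Unknown MDP under Omega-Regular Constraints Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller is run once in a Markov decision process (MDP) with unknown probabilities and rewards, and must satisfy an omega-regular constraint on every run. Call an instance *learnable* if, for every ε, one such controller comes within ε of the best correct controller that knows the MDP, whatever the MDP is. Křetínský, Pérez and Raskin proved learnability under three assumptions: a known support, a known lower bound on the transition probabilities, and a single end component. We drop all three and prove that learnability is decidable. It follows that one can decide whether a simple parametric MDP has minimax regret zero. The proof builds one first-order sentence about orders of magnitude and reads it in two models of a complete theory. In one model the sentence is sufficient for learnability, and in the other it is necessary.

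## 1 Introduction

**Correct learning and its assumptions.** A controller that learns while it runs must experiment, and its experiments must respect its specification. Křetínský, Pérez and Raskin [14] asked how well such a controller can perform. They showed that it can be near-optimal if the MDP is a single end component with known support and a known lower bound $\pi_{\min}$ on its probabilities. With several end components, their guarantee is relative to the component in which the run happens to end. They left open how to relax the assumptions and how to choose among components.

Without those assumptions, near-optimal learning is sometimes possible and sometimes not. We show how to tell which.

**Problem statement.** An instance consists of a finite transition relation $T\subseteq Q\times A\times Q$, an initial state $q_0$, a set $T_0\subseteq T$, and a deterministic parity automaton over $T$. A *model* is a transition function $\delta$ with $T_0\subseteq\mathrm{supp}(\delta)\subseteq T$ together with rewards $r:T\to[0,1]$. The support is known when $T_0=T$.

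A strategy observes transitions and rewards. It is *correct* if the automaton accepts every run along $T$ that is consistent with it. Its *regret* in a model is the supremum of the expected mean payoff (MP) of correct strategies, minus its own expected MP. The instance is *learnable* if, for every $\varepsilon>0$, some correct strategy has regret at most $\varepsilon$ in all models.

For a single end component with known support, Markov's inequality makes this equivalent to the guarantee of [14], required without $\pi_{\min}$.

**Contributions.** Our main result is the following.

**Theorem 1.** *Learnability is decidable.*

The theorem has content even for the trivial constraint, where it decides whether a simple parametric MDP has adaptive strategies that are uniformly near-optimal (Cor. 14). It also holds for almost-sure constraints when the support is known (Thm. 15). We give no complexity bound, and we do not show that the learners are computable.

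**Example: why steps must be counted.** Three coins show heads with unknown probabilities $x,y,z\in(0,1)$. A win pays 1 forever and everything else pays 0.

In the initial state the controller may toss $z$, and heads wins. The constraint forbids staying there forever, so it must move on after some number $n$ of tails. It then enters a pair of rooms. In the first room it may toss $x$ repeatedly. Heads starts a race in which the coins are tossed until $x$ shows heads (a win) or else $y$ and $z$ both do (a loss). The second room is the same with $x$ and $y$ exchanged.

If changing rooms is free, alternating between them loses with probability at most $2z(1-z)^n$. The instance is then learnable.

Now let each change of room lose with probability $z$. An informed controller still wins with probability near 1, by taking $n\gg1/z$. A learner facing $z\ll 1/n$ can afford only about $1/z$ changes. So there is an interval $[z^{-10i},z^{-10i-10}]$ that, with substantial probability, one toss count crosses while the other stays below it. Placing $1/x$ and $1/y$ near opposite ends of this interval makes the learner lose the race.

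Each move in this example is cheap. Learning fails because the number of moves needed is not bounded in terms of their price. A decision procedure must therefore compare probabilities such as $z$ with logarithms such as $\log(1/x)$. We do this with a relation $a\preceq b$ that has two readings. Learners are built by reading it as "$a$ is polynomially bounded in $b$". Impossibility is proved by a much coarser reading, under which every standard function of $b$ is $\preceq b$. The two readings satisfy the same first-order sentences.

**Related works.** The closest work is [14], whose yardstick comes from Almagor, Kupferman and Velner [1]. Statistical analysis of unbounded properties needs information such as $\pi_{\min}$ in general [9], and temporal objectives are not PAC-learnable over all MDPs [2, 20]. These results do not classify individual instances.

Multiple-environment MDPs [17] have finitely many candidate models. Their value-1 problem is PSPACE-complete [7], whereas it is undecidable under partial observation [12]. Our candidates form a continuum with no lower bound on the probabilities. Work on parametric and robust MDPs treats parameter synthesis [19], a given prior [3], and the discounted regret of memoryless policies and finite portfolios [10].

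Non-Archimedean real closed fields entered stochastic games with Bewley and Kohlberg [5]. Our quantifier elimination adapts that of Cherlin and Dickmann [8]. Our levels are those of iterated ultrapowers [6, §6.5] and relative standardness [15].

**Structure of the paper.** Sect. 2 contains preliminaries. Sect. 3 solves the exploration problem that a learner faces between two discoveries. Sect. 4 treats sure constraints and Sect. 5 almost-sure ones. The lemmas of Sect. 2 are proved in the appendix.

## 2 Preliminaries

### 2.1 Coin MDPs

**Definition 2 (Coin MDPs).** A *coin MDP* has finitely many states, each with a priority and a nonempty finite set of actions. Actions have outgoing edges and are of three kinds.

- A *known* action has given positive rational probabilities and a given rational reward in $[0,1]$.
- A *paying* action has one edge. Its reward is one of finitely many parameters.
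- A *toss* of one of finitely many coins has reward 0 and one edge for each side.

Actions may share coins and parameters. Some sides are marked *optional*. A *model* $\theta$ gives each parameter a value in $[0,1]$ and each coin a bias, such that only optional sides have probability 0.

Strategies are randomized and observe edges and rewards. A strategy is correct if every run consistent with it satisfies the parity condition, whatever rewards it is shown. The *odds* of a side are its probability divided by that of the other side. The odds of a coin are those of its first side.

Every instance reduces to a coin MDP. Take the product with the parity automaton. Replace each distribution by a chain of coins that either select the next successor in a list or go on, using the same coins in all copies. Put a successor from $T_0$ last if there is one. Selecting is optional for successors outside $T_0$, and going on is optional if the list has no successor from $T_0$. End each transition with a paying action and pad all transitions to the same length. This divides all mean payoffs by a constant.

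We delete the states that have no correct strategy and the actions that may lead to them. If $q_0$ is deleted, the instance is not learnable. Each remaining state has a correct *fallback* strategy. Continuations and finite mixtures of correct strategies are correct.

We use the following consequence of the Markov chain tree formulas [11, Ch. 6], as in [18].

**(P)** If the transition probabilities of two $n$-state chains agree within a factor $\lambda$, then so do, within a factor $\lambda^{O(n)}$, their absorption probabilities, their expected edge counts before absorption, and the stationary distributions of their recurrent classes.

**Yardstick.** Let $V_\theta(q)$ be the supremum of the expected MP of correct strategies from $q$. For an action $p$ at $q$, put
$$\Delta_\theta(p)=V_\theta(q)-\mathbb E_\theta[V_\theta(\text{successor})].$$

End components (ECs) of $\theta$ use only edges of positive probability, and we identify them with their edge sets. An EC $H$ is *good* if its least priority is even. Let $\mathrm{Val}_\theta(H)$ be the optimal MP inside $H$. By linear programming duality [16], some vector $h\ge0$ makes all the *gaps*
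$$g(p)=\mathrm{Val}_\theta(H)-r(p)+h(q)-\mathbb E_\theta[h(\text{successor})]$$
of actions of $H$ nonnegative. We take the lexicographically least such $h$. An edge inherits $\Delta_\theta$ and $g$ from its action.

**Lemma 3.**

1. *$V_\theta$ is the value of the problem in which one may stop in any good EC $H$ and receive $\mathrm{Val}_\theta(H)$. Hence $V_\theta,\Delta_\theta,g$ are effectively semialgebraic in $\theta$, $\Delta_\theta\ge0$, and $V_\theta$ is constant on ECs.*
2. *Under a correct strategy, the edges used infinitely often almost surely form a good EC $H$. The regret is the expectation of*
$$\mathrm{loss}_\theta=\sum_t\Delta_\theta(p_t)+\big(V_\theta(H)-\mathrm{Val}_\theta(H)\big)+\bar g,$$
*where $\bar g$ is the upper limit of the average gap. All three terms are nonnegative.*

**Model learning.** Models $\theta,\hat\theta$ are *close* if they have the same rewards and their odds agree within a factor 2. An *$N$-assisted* strategy runs in $\theta$. It is told the $\hat\theta$-odds of a coin once it has seen each side $N$ times. It must be correct whatever it is told.

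**Lemma 4.** *Suppose that for all $\varepsilon,N$ some correct $N$-assisted strategy has $\mathbb P_\theta[\mathrm{loss}_{\hat\theta}\le\varepsilon]\ge1-\varepsilon$ for all close $\theta,\hat\theta$. Then the instance is learnable.*

### 2.2 Infinite numbers and scales

A *scale* on a real closed field is a total preorder $\preceq$ such that every set $\{a:a\preceq\gamma\}$ is a convex subring containing 1, and the equivalence classes are densely ordered with no greatest class.

**Lemma 5.** *The theory of real closed fields with a scale has quantifier elimination. It is complete and decidable.*

Fix a nonprincipal ultrafilter on $\mathbb N$ and a variable $n_j$ for each $j\in\mathbb Q$. An *internal* object is a function of finitely many variables $n_{j_1},\dots,n_{j_k}$, where $j_1<\dots<j_k$. A statement holds of internal objects if it holds for almost all $n_{j_1}$, for almost all $n_{j_2}$, and so on, in this order.

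This is an iterated ultrapower, and we write ${}^*\mathbb R$ for its reals. Standard theorems transfer to it. It satisfies *overspill*: an internal property of all standard integers holds of some infinite integer. All models, strategies and events in Sects. 3 and 4 are internal unless called standard. A probability is *appreciable* if it is not infinitesimal.

The *level* of an infinite number $a$ is the least $j$ such that $|a|$ is bounded by a number depending only on variables of index at most $j$. Finite numbers have level $-\infty$. The field ${}^*\mathbb R$ carries two scales.

- The **polynomial scale**: $a\preceq b$ if $|a|\le(2+|b|)^k$ for some standard $k$.
- The **level scale**: $a\preceq b$ if the level of $a$ is at most that of $b$.

In both, $a\preceq1$ means that $a$ is finite. So the following notation is first-order and has the same meaning in both. We write $a\lesssim b$ if $a\le Cb$ for a finite $C$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b$ is infinitesimal. Vectors are compared componentwise.

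Let $O$ be a ring $\{a:a\preceq\gamma\}$, or a ring $\{a:a\prec\gamma\}$ with $\gamma$ infinite, and let $c>0$. The *tame cuts* are the sets
$$\{z>0:z/c\in O\},\qquad\{z>0:c/z\notin O\},\qquad\{z:z>0\}.$$
They are downward closed and closed under doubling. A first-order formula can quantify over them.

**Lemma 6 (Polynomial scale).** *Let $I\ni1$ be a set of positive numbers that is downward closed and closed under doubling. If $I$ is a union of sets definable from one finite tuple, then $I$ is a tame cut.*

**Lemma 7 (Level scale).** *Let $(s_i)_{i\ge1}$ be an internal sequence of positive numbers.*

1. *There is a finite set of* exceptional *levels such that each $s_i$ either satisfies $s_i\preceq i$ or has exceptional level.*
2. *Suppose the sequence is nondecreasing, starts in a tame cut $I$ and leaves it, and $s_i\in I$ implies $s_{i+1}\in I$. Then there are $u\in I$ and $z\notin I$ with $s_{i+1}/u\preceq i$ whenever $s_i\le z$.*

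## 3 Exploration under Counting Constraints

Fix an MDP $\mathcal N$ with a standard finite graph and positive internal edge probabilities. Its states are $S\cup\{\top\}$, where $\top$ is the goal and has no actions. Its edge set is $E$. Strategies may give up at any time. The vector $m\in{}^*\mathbb N^E$ counts edge traversals so far. The letters $u,b,w$ denote vectors in ${}^*[1,\infty)^E$.

A *fence* is a triple $(e,t,b)$ with $e\in E$ and $t\gtrsim1$. It forbids using $e$ about $t$ times while the counts are still below $b$. Fix a family $F$ of fences, not necessarily internal.

- A vector $v\ge0$ is *$C$-free at $u$* if $v_e<t/C$ for every fence $(e,t,b)$ with $u\le Cb$. It is *free* if it is $C$-free for all standard $C$.
- A run is *$C$-safe from $u$* if $m$ is at all times $C$-free at $u+m$.
- A strategy *respects* $(e,t,b)$ if, for each standard $C$, the probability that at some time $m\le Cb$ and $m_e\ge t/C$ is infinitesimal.

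Freeness is preserved by sums, by finite multiples, and by replacing $u$ with any $u'\gtrsim u$.

### 3.1 Routes, rounds and traps

A *route* from $q$ to $e$ is a deterministic memoryless strategy that almost surely either traverses $e$, and then stops, or gives up. The number $M$ of routes is standard. Each route has a vector $v$ of expected counts and a probability $a$ of giving up. Both are rational functions of the edge probabilities. For $t\ge1$, define
$$\mathrm{Go}(q,e,t,b)\iff\text{some route from $q$ to $e$ has $tv$ free at $b$ and }ta\lesssim1-a.$$
An edge used as first argument stands for its target. A *passage* from $q$ to $e$ is a stretch of a run that starts at $q$ and ends with the next traversal of $e$.

**Lemma 8.**

1. *If a terminating strategy has expected counts $\bar m$ and completes at least $n>0$ disjoint passages from $q$ to $e$ in expectation, then some route has $nv\le M\bar m$ and $na\le M(1-a)$.*
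2. *Suppose a strategy respects all fences and, for some standard $C$, completes with appreciable probability at least $t/C$ disjoint passages from $q$ to $e$ while $m\le Cb$. Then $\mathrm{Go}(q,e,t,b)$.*

*Proof.* (1) Extract passages greedily. At most one is unfinished, and we regard it as given up. Their total expected counts solve the flow equations with source $q$. Every solution is a nonnegative combination of routes plus a circulation [16]. So there are weights with
$$\sum\lambda_\alpha v^\alpha\le\bar m,\qquad\sum\lambda_\alpha a^\alpha\le1,\qquad\sum\lambda_\alpha(1-a^\alpha)\ge n.$$
Take $\alpha$ with $\lambda_\alpha(1-a^\alpha)\ge n/M$.

(2) Suppose not. For each route with $ta\lesssim1-a$, choose a fence $(e',t',b')$ with $b\lesssim b'$ and $t'\lesssim tv_{e'}$. By overspill there is an infinite $L$ such that, outside an infinitesimal probability, all chosen fences have $m_{e'}<t'/L$ while $m\le2Cb$. Stop the strategy when one of these bounds fails or $m\not\le Cb$. Then $\bar m_{e'}\ll t'$ for each chosen fence, and the expected number of passages is $\gtrsim t$. The route given by (1) contradicts the choice of its fence. ∎

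**Definition 9.** Let $D\subseteq E$ and $u\le b$. An edge $f\in D$ is *open at $b$*, for $D$ and $u$, if

- $\mathrm{Go}(f,f,b_f,b)$ holds, and
- some $t\ge1$ with $b_f/u_f\preceq t$ satisfies $\mathrm{Go}(f',f'',t,b)$ for all $f',f''\in D$.

A *round* is a tuple $(D,u,e,w)$ with $e\in D$ such that, for every $b\ge u$ with $b_e\le w_e$, some $f\in D$ with $b_f\le w_f$ is open at $b$.

A *trap* is a nonempty $S_0\subseteq S$ together with a product $I=\prod_eI_e$ of tame cuts containing 1, such that:

- **(T1)** if $q\in S_0$, $b\in I$ and $\mathrm{Go}(q,e,1,b)$, then the target of $e$ is in $S_0$;
- **(T2)** if $(D,u,e,w)$ is a round, $u\in I$, and all targets of $D$ are in $S_0$, then $w_e\in I_e$.

An EC $H$ is *endless from $u$* if, at every $b\ge u$, some edge is open for $H$ and $u$ by routes that stay in $H$ and never give up.

The first clause of openness says that the count of $f$ can be doubled. The second pays for the travel between doublings. If $F$ is first-order definable, so are all these notions.

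### 3.2 Exploration strategy

**Proposition 10.** *Use the polynomial scale. Let $F$ be definable from finitely many parameters, let $F'\subseteq F$ be internal, and let $\varepsilon,C$ be standard. Below, "likely" means with probability at least $1-\varepsilon$ under all edge probabilities within a factor $C$ of those of $\mathcal N$.*

1. *If there is no trap, then from each state of $S$ some strategy of bounded duration is likely to reach $\top$ by a run that is $C$-safe for $F'$ from $\mathbf 1$.*
2. *If $H$ is endless from $u$, then from each state of $H$ some strategy stays in $H$ and, on every run, gives up or uses all edges of $H$ infinitely often. It is likely to never give up and to be $C$-safe for $F'$ from $u$.*

*Proof.* Rounds and traps refer to $F$, but freeness in this proof refers to $F'$, which only weakens it. By (P), changing the probabilities changes the data of a route by a finite factor.

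Write $q\to_uq'$ if $\mathrm{Go}(q,e,1,u)$ for an edge $e$ with target $q'$. This relation grows with $u$. We prove (1) with any $u$ in place of $\mathbf 1$, for all $\varepsilon,C$, by downward induction on the size of $\to_u$. A standard number of safe pieces can be concatenated, because a sum of two $2C$-free vectors is $C$-free. A bound on the duration can be imposed at the end, since the set of edge probabilities considered is compact.

*Step 1: finitely many rounds suffice.* A standard number of free routes is likely to reach a bottom strongly connected component $S_0$ of $\to_u$. The run is safe by Markov's inequality. If $S_0=\{\top\}$, we are done.

Otherwise start from the cuts $\{z:z\lesssim u_e\}$. Repeatedly add all $z\lesssim w_e$ for the rounds in (T2), and let $I$ be the union of the standard-finite iterates. Each iterate is definable, so $I$ is a product of tame cuts by Lemma 6. It satisfies (T2), so it violates (T1). Hence a standard finite sequence of rounds leads from $u$ to a vector at which $\to$ is strictly larger. Each round starts at a point $\lesssim$ the maximum of $u$ and the earlier results.

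It remains to execute one round $(D,u',e,w)$. We may assume $u'\ge u$, since raising the start preserves being a round. By induction we may stop as soon as $\to$ has grown.

*Step 2: routes rarely give up.* Suppose $\to_b$ equals $\to_u$. By Lemma 8(1), a strategy whose expected counts are free at $b$ leaves $S_0$ with infinitesimal probability.

Let $f',f''\in D$ satisfy $\mathrm{Go}(f',f'',t,b)$ and $\mathrm{Go}(f'',f',t,b)$. From anywhere in $S_0$, try to reach the target of $f'$ and alternate the two routes $\lceil t\rceil$ times. This succeeds with appreciable probability and has free expected counts. So, for standard $j$, making $j$ attempts gives at least $cjt$ passages in expectation, with $c>0$ standard and independent of $j$. Lemma 8(1) gives a route with $tv$ free and $ta\le M/(cj)$. One route serves infinitely many $j$, and it has $ta\ll1$.

*Step 3: an internal choice.* Put $\ell_f=1+\log_2(b_f/u'_f)$. In the polynomial scale, $b_f/u'_f\preceq t$ implies $\ell_f\lesssim t$. So for each standard $L$, every $b\ge u'$ with $b_e\le w_e$ satisfies one of the following.

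- (a) Some route with appreciable success probability joins a pair outside $\to_u$ and has $v$ $L$-free at $b$.
- (b) Some $f\in D$ with $b_f\le w_f$ has a *loop*, a route from $f$ to $f$, with $b_fv$ $L$-free at $b$ and $b_fa\le1/L$. Moreover, all pairs in $D$ have *travel* routes with $\ell_fv$ $L$-free at $b$ and $\ell_fa\le1/L$.

This statement is internal. By overspill it holds for an infinite $L$.

*Step 4: doubling.* Move within $S_0$ to a target of $D$ and set $b=u'$. Stop if $b_e>w_e$ or (a) holds. In the latter case $\to$ has grown. Otherwise take $f$ from (b), travel through all of $D$ ending with $f$, run the loop $\lceil b_f\rceil$ times, double $b_f$, and repeat. This terminates and maintains $b\le u'+m$.

Group the executions by route, by $f$, and by role (loop or travel). Up to and including a step at $b$, a loop group has at most $4b_f$ executions and a travel group at most $|D|\ell_f$. There are finitely many groups, so the total probability of giving up is $\lesssim1/L$.

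For i.i.d. nonnegative variables, the supremum of the running averages exceeds $\lambda$ times the mean with probability at most $1/\lambda$. Hence, outside an infinitesimal probability, the first $n$ executions of each group have counts at most $\sqrt L\,nv$, for all $n$ simultaneously. Apply (b) at the latest step that used each group. It shows that $m$ is always $L^{1/3}$-free at $u'+m$. This proves (1).

For (2), alternative (b) holds at every $b\ge u$ with $D=H$, $a=0$ and no bound $w$. Run Step 4 forever. Give up if the $i$-th step misses a deadline, chosen to be missed with probability at most $\varepsilon2^{-i-1}$. ∎

### 3.3 Optimality

**Proposition 11.** *Use the level scale. Suppose that from each state of $S$ some strategy respects all fences and reaches $\top$ outside an infinitesimal probability. Then there is no trap.*

*Proof.* Suppose $(S_0,I)$ is a trap, and run such a strategy from $S_0$. By (T1) and Lemma 8(2):

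> (∗) For $b\in I$, the probability of traversing an edge with target outside $S_0$ while $m\le b$ is infinitesimal.

*Step 1: a minimal escape.* An *escape* is an event $X$ of appreciable probability with a random time $\tau$ such that $m_e(\tau)\ge z$ on $X$, for some $e$ and some $z\notin I_e$. Its *front* is the set of $f$ for which no element of $I_f$ bounds $m_f(\tau)$ on $X$.

Escapes exist. At the arrival in $\top$, the vector of $(1-\frac1{4|E|})$-quantiles of the counts bounds $m$ with probability at least $1/2$. By (∗) it is not bounded in $I$.

Take an escape with minimal front $D$. For $f\in D$, the cut $I_f$ is proper, since otherwise truncating $m_f(\tau)$ at its median would shrink the front. Minimality also gives:

> (∗∗) Let $X'\subseteq X$ have appreciable probability and let $\tau'\le\tau$. Suppose that for some $f\in D$ an element of $I_f$ bounds $m_f(\tau')$ on $X'$. Then for each standard $\varepsilon>0$ some $b\in I$ has $\mathbb P[m(\tau')\le b\mid X']\ge1-\varepsilon$.

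Indeed, otherwise the quantile argument would give an escape with front inside $D\setminus\{f\}$.

From now on probabilities are conditional on $X$. Let $\tau^f_s$ be the first time that $m_f\ge s$. For $f\in D$ and $s\in I_f$, apply (∗∗) to $\min(\tau^f_s,\tau)$. With probability at least $1-\varepsilon$, we have $\tau^f_s<\tau$ and $m(\tau^f_s)$ is bounded by an element of $I$. Taking $s=1$ and using (∗), the target of $f$ lies in $S_0$.

*Step 2: many tours of $D$.* Fix $f\in D$, an integer $Z\notin I_f$, and $\varepsilon_0=1/(8|E|)$. Put $s_1=1$. Let $s_{i+1}$ be the least integer $s\in(s_i,Z]$ such that, with probability at least $1-\varepsilon_0$, we have $\tau^f_s\le\tau$ and all edges of $D$ are traversed during $(\tau^f_{s_i},\tau^f_s]$. If there is none, put $s_{i+1}=Z$.

We claim that $s_i\in I_f$ implies $s_{i+1}\in I_f$. Let $\tau'$ be the end of the first tour of $D$ after $\tau^f_{s_i}$, or $\tau$ if that is earlier. Some edge of $D$ is traversed at most once in this stretch. Restrict to the event that $m(\tau^f_{s_i})$ is bounded as in Step 1, split according to that edge, and apply (∗∗). With probability at least $1-\varepsilon_0/2$, we get $m(\tau')\le b$ for some $b\in I$, and in particular the tour ends before $\tau$. So $s=s_i+\lceil b_f\rceil+1$ qualifies, which proves the claim.

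Lemma 7(2) now gives $u_f\in I_f$ and $z_f\notin I_f$. We may take $u_f\ge s_{10}$ and $z_f<Z$. For $u_f\le b_f\le z_f$, let $i$ be the last index with $s_i\le b_f$. Then $b_f/u_f\preceq i$. By Markov's inequality, with probability at least $1-2\varepsilon_0$, at least $(i-1)/2$ disjoint tours are complete at time $\tau^f_{b_f}$.

*Step 3: a round that leaves $I$.* For $f\notin D$, let $u_f\in I_f$ bound $m_f(\tau)$ on $X$. Fix $e\in D$ and consider the following internal property of $z$: with probability at least $1/2$, we have $\tau^e_z\le\tau$ and $m_f(\tau^e_z)\le z_f$ for all $f\in D$. It holds throughout $I_e$, which is not internal. So it holds of some $w_e\notin I_e$. Put $w_f=z_f$ for the other $f\in D$.

Let $b\ge u$ with $b_e\le w_e$. On the event just described, some count in $D$ reaches its entry of $b$ by time $\tau^e_{w_e}$. Some fixed $f$ is the first to do so with probability at least $1/(2|E|)$. Then $b_f\le w_f\le z_f$, and $m\le2b$ at that time.

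With appreciable probability the tours of Step 2 are also complete by then. Any two tours contain a passage between any given pair of edges of $D$. So Lemma 8(2) shows that $f$ is open at $b$, with $t=i$. Thus $(D,u,e,w)$ is a round, contradicting (T2). ∎

## 4 Learning for MP under a Sure Parity Constraint

### 4.1 The sentence

**Knowledge.** A *knowledge* $\kappa$ marks each reward parameter as hidden or gives its value. It gives each coin one of the four statuses below. The set $B_C(\kappa)$ consists of the models that have the given rewards and meet the conditions in the last column.

| Status | Data | Condition |
|---|---|---|
| fresh | none | none |
| one-sided | an unseen side and $n\ge1$ | that side has odds at most $C/n$ |
| rough | $x>0$ | the odds are within a factor $C$ of $x$ |
| exact | $x>0$ | the odds equal $x$ |

Let $B(\kappa)$ be the union of the $B_C(\kappa)$ over standard $C$. The *stage* of $\kappa$ is $\kappa$ without its numbers. Stages advance by revealing a reward or moving a coin down the table. In the initial knowledge $\kappa_0$, everything is hidden or fresh. An action is *fresh* if it tosses a fresh coin or pays a hidden reward.

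For a set $S$ of states, build $\mathcal N(\kappa,S)$ from the actions at $S$ as follows.

- One-sided coins always show their seen side. Rough and exact coins have odds $x$.
- A fresh action has a single edge, to $\top$. Edges leaving $S$ are redirected to $\top$.
- For each rough coin $k$, every state gets an action *calibrate $k$* leading to $\top$.
- For each good EC $H$ that tosses no rough coin, every state of $H$ gets an action *stay in $H$* leading to $\top$.

Let $\kappa[b]$ be $\kappa$ with the number $n$ of each one-sided coin increased by the entries of $b$ on that coin's edges. Note that $B(\kappa[b])\subseteq B(\kappa)$.

**Fences.** We define formulas $\mathrm{Win}_S(\kappa)$ by induction, treating later stages first and, within a stage, larger sets first. Write $\mathrm{Win}(q,\kappa)$ for $\bigvee_{S\ni q}\mathrm{Win}_S(\kappa)$. The formula $\mathrm{Win}_S(\kappa)$ says that $\mathcal N(\kappa,S)$ has no trap for the following fences.

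- **(F1)** $(e,t,b)$, if $t\Delta_\theta(e)\gtrsim1$ for some $\theta\in B(\kappa[b])$.
- **(F2)** $(e,t,b)$, if $e$ tosses a one-sided coin with number $n$ in $\kappa[b]$, $t\gtrsim n$, and $\mathrm{Win}(q',\kappa')$ fails. Here $q'$ is the successor for the unseen side, and $\kappa'$ is $\kappa[b]$ with the coin made rough, giving that side odds $1/n$.
- **(F3)** $(e,1,b)$, if $e$ leads to $\top$ and is not justified at $b$.

An edge to $\top$ is *justified at $b$* in these cases.

- **(J1)** It was redirected from $q'\notin S$, and $\mathrm{Win}_{S'}(\kappa[b])$ holds for some $S'\supseteq S\cup\{q'\}$.
- **(J2)** Its action is fresh, and $\mathrm{Win}(q',\kappa')$ holds for every outcome. Here $q'$ is the successor, and $\kappa'$ is $\kappa[b]$ with the reward revealed, or with the coin made one-sided with $n=1$.
- **(J3)** It calibrates $k$ at $q$. For each side of $k$, the entries of $b$ on that side's edges have infinite sum. Also $\mathrm{Win}(q,\kappa')$ holds whenever $\kappa'$ is $\kappa[b]$ with $k$ made exact at some $x'\asymp x$.
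- **(J4)** It stays in $H$, and $H$ is endless from $b$ for (F1), (F2) and the fences (F4) below. Also $V_\theta(H)-\mathrm{Val}_\theta(H)\ll1$ for all $\theta\in B(\kappa[b])$ that give probability 0 to the unseen sides of the coins tossed in $H$.

Call $H$ *final* if all those unseen sides are optional. Its gaps in the models of (J4) are then determined by $\kappa$. The following fences are present only when $H$ is final.

- **(F4)** $(e,t,b')$, if $e\in H$, $t\ge1$ and $tg(e)\gtrsim\sum_{f\in H}b'_f$.

By Lemma 3, $\mathrm{Win}(q_0,\kappa_0)$ is a computable sentence about real closed fields with a scale.

### 4.2 Learning strategy

Call $(q,\kappa)$ *$(\varepsilon,C,N)$-playable* if some correct $N$-assisted strategy from $q$ has $\mathbb P_\theta[\mathrm{loss}_{\hat\theta}\le\varepsilon]\ge1-\varepsilon$ for all $\hat\theta\in B_C(\kappa)$ and all $\theta$ close to $\hat\theta$. This property is internal.

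**Proposition 12.** *If $\mathrm{Win}_S(\kappa)$ holds in the polynomial scale and $q\in S$, then $(q,\kappa)$ is $(\varepsilon,C,N)$-playable for all standard $\varepsilon,C,N$.*

*Proof.* We follow the induction defining $\mathrm{Win}_S$. It suffices to obtain error $O(\varepsilon)$, with a constant depending only on the coin MDP. Take a standard $C'$ that is large in terms of $C$, $1/\varepsilon$ and $|E|$. In this proof, "playable" means $(\varepsilon,C',N)$-playable.

*The internal fences.* Let $F'$ consist of the following triples.

- Those of (F1) with $t\Delta_{\hat\theta}(e)\ge\varepsilon$ for some $\hat\theta\in B_{C'}(\kappa[b])$.
- Those of the form (F2) with $t\ge\varepsilon n/C'$ and $(q',\kappa')$ not playable.
- The $(e,1,b)$ for which $e$ leads to $\top$ and the internal version of justification fails.

The internal versions of (J1)–(J3) ask that the pairs reached be playable. In (J3), they ask for sums at least $N+|E|$ and consider only $x'$ within a factor $C$ of $x$.

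The internal version of (J4) bounds $V-\mathrm{Val}$ by $\varepsilon$ on the relevant models of $B_{C'}(\kappa[b])$. It also asks for the conclusion of Proposition 10(2) from $b$, with constant $2C$. The fences used there are the first two kinds above, and those of (F4) with $tg(e)\ge\varepsilon\sum_Hb'_f$.

By induction and Proposition 10(2), $F'$ is contained in (F1)–(F3).

*The strategy.* Take the strategy of Proposition 10(1) with constant $2C$. If it ends by staying in $H$, continue with the strategy given by (J4). Call the resulting run of $\mathcal N(\kappa,S)$ the *virtual run*.

The real strategy plays the same actions until an unseen side appears or an edge of type (J1)–(J3) is taken. It then switches to a strategy for the playable pair reached, using the assistance in case (J3). If the pair is not playable, or the virtual strategy gives up, it falls back. Every run either switches to a correct strategy or uses exactly the edges of a good EC infinitely often. So the strategy is correct.

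*The analysis.* Fix $\hat\theta\in B_C(\kappa)$ and a close $\theta$. With probability $1-O(\varepsilon)$ the virtual run succeeds and both of its parts are safe. Its counts then satisfy $m_e<2t$ for every fence $(e,t,\mathbf 1+m)$ of the first two kinds.

Consider a one-sided coin whose unseen side has $\theta$-probability $y\le2C/n$. Let $\Gamma$ be the index of the first toss showing that side, drawn independently of the virtual run. If $y>0$, then $\varepsilon\le\Gamma y\le1/\varepsilon$ with probability at least $1-2\varepsilon$. Assume this for all such coins. Until the switch, the number $n'$ of the coin in $\kappa[\mathbf 1+m]$ satisfies
$$n'y\le2C+|E|+1/\varepsilon.$$
Hence $\hat\theta\in B_{C'}(\kappa[\mathbf 1+m])$ until then, and the accumulated $\Delta_{\hat\theta}$ is at most $2|E|\varepsilon$. When the unseen side appears, also $n'y\ge\varepsilon$, so $\hat\theta\in B_{C'}(\kappa')$.

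Call a toss *bad* if its unseen side would lead to a pair that is not playable. At a bad toss along $e$ we have $m_e<2\varepsilon n'/C'$. So at most $2|E|\varepsilon/y$ of the first $1/(\varepsilon y)$ tosses are bad. The probability that $\Gamma$ is one of them is at most $2|E|\varepsilon$.

A fresh coin shows a side of probability below $\varepsilon$ with probability at most $\varepsilon$. Excluding this too, every switch is to a playable pair whose set $B_{C'}$ contains $\hat\theta$.

Finally, suppose there is no switch. Then almost surely the unseen sides tossed in $H$ have probability 0, so $H$ is final. By (J4), $V_{\hat\theta}(H)-\mathrm{Val}_{\hat\theta}(H)\le\varepsilon$. Safety for (F4) gives $\bar g\le|E|\varepsilon$.

Altogether the loss is $O(\varepsilon)$ with probability $1-O(\varepsilon)$. ∎

### 4.3 Optimality

Call $(q,\kappa)$ *learnable* if some correct strategy from $q$ has infinitesimal regret in every model of $B(\kappa)$.

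**Proposition 13.** *If $S$ is the set of all $q$ with $(q,\kappa)$ learnable, then $\mathrm{Win}_S(\kappa)$ holds in the level scale.*

*Proof.* We use the same induction and verify the hypothesis of Proposition 11. Take $q\in S$ and its strategy $\sigma$. By overspill, one infinitesimal $\zeta>0$ bounds its regret on $B(\kappa)$. Choose an infinite integer $N$ with $\zeta e^{N^2}\ll1$.

Run $\sigma$ in $\mathcal N(\kappa,S)$, and calibrate a rough coin as soon as each of its sides has appeared $N$ times. Write $\mathbb P$ for the resulting law. The stay actions are added in Step 3.

*Step 1: change of measure.* Outside an infinitesimal probability, a rough coin whose rarer side has probability $p$ is tossed at most $2N/p$ times and shows that side at most $4N$ times. We consider only such histories $h$. If the counts of $h$ are $\lesssim b$ and $\theta\in B(\kappa[b])$, then
$$\mathbb P_\theta[h]\ge e^{-O(N)}\,\mathbb P[h].\tag{1}$$
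Indeed, each rough coin contributes a factor at least $e^{-O(N)}$. A one-sided coin with unseen odds $o$, tossed $j$ times, contributes at least $e^{-oj}$, and $oj$ is finite. Everything else contributes 1.

We will use the following consequence of Lemma 3. Let $\mu$ be a measure of appreciable mass on histories of bounded length that end in $q'$, none a prefix of another. Suppose $B(\kappa')\subseteq B(\kappa)$ and $\mathbb P_\theta\ge e^{-O(N)}\mu$ for each $\theta\in B(\kappa')$. Loss is nonnegative and additive, so the normalized $\mu$-mixture of the continuations of $\sigma$ has regret at most $\zeta e^{O(N)}$ on $B(\kappa')$. Hence $(q',\kappa')$ is learnable.

*Step 2: the fences other than those for staying.* If a fence (F1) were not respected, then (1) would give regret at least $e^{-O(N)}\gg\zeta$ in its model $\theta$.

Suppose a fence (F2) is not respected, with constant $C$. For each history $he$ with counts at most $Cb$, give mass $\mathbb P[he]/n$ to $h$ followed by the unseen side of that toss. The total mass is appreciable. In the models of $B(\kappa')$ that side has probability $\asymp1/n$. So $(q',\kappa')$ is learnable by Step 1, and $\mathrm{Win}(q',\kappa')$ holds by induction. This contradicts (F2).

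Suppose an edge of type (J1)–(J3) is taken with appreciable probability while $m\le Cb$. Apply Step 1 to these histories, extended in case (J2) by any given outcome. All pairs named in the justification are then learnable. In case (J1), the set of learnable states for $\kappa[b]$ contains $S\cup\{q'\}$. In case (J3), the sums are $\gtrsim N$. By induction the edge is justified at $b$.

*Step 3: staying.* On a run that avoids $\top$, the limit set is almost surely an EC $H$. It is good because $\sigma$ is correct, and it tosses no rough coin because no calibration occurs.

Choose a time $t_0$ and an increasing function $\varphi$ such that, outside an infinitesimal probability, every run still going at $t_0$ has these properties.

- It continues forever inside its limit set $H$, and $H$ is a fixed function of the history up to $t_0$.
- From $t_0$ on, its average gap exceeds $\bar g$ by at most a fixed infinitesimal.
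- For every $i$, it completes $i$ tours of $H$ in the $\varphi(i)$ steps after $t_0$.

Take $G$ whose level is above that of $t_0$, above the exceptional levels of $\varphi$, and above the level of $1/a$ for every route with $a>0$. Wait until a time by which, outside an infinitesimal probability, each edge of $H$ has been used $G$ times. Then play *stay in $H$*. The strategy now reaches $\top$ outside an infinitesimal probability.

Suppose it stays in $H$ with appreciable probability while $m\le Cb$. We show that (J4) holds at $b$. Note that $b_f\gtrsim G$ for $f\in H$. Condition on the appreciable event that, at time $t_0$, the predicted limit set is $H$ and the counts outside $H$ are at most $Cb$. The rest of the run, without the stay action, is a strategy in $H$ that gives up if it would leave $H$. By Step 2, it respects those fences (F1) and (F2) whose vector is $\gtrsim b$. Only such fences matter for (J4).

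Suppose $H$ is final. Then models $\theta$ as in (J4) exist, and (1) extends to the runs that remain in $H$. Their conditional expected loss in $\theta$ is therefore infinitesimal. This gives $V_\theta(H)-\mathrm{Val}_\theta(H)\ll1$. It also bounds $\bar g$ by an infinitesimal, outside an infinitesimal probability. Violating a fence (F4) with vector $\gtrsim b$ would make the average gap appreciable after $t_0$. So those fences are respected too.

Now let $b'\ge b$. Counting from $t_0$, some fixed $f\in H$ is, with appreciable probability, the first edge to reach its entry of $b'$. Let $i$ be largest with $\varphi(i)\le b'_f$. At that time $i$ tours are complete. Since $G\lesssim b'_f<\varphi(i+1)$, Lemma 7(1) gives $b'_f\preceq i$. Lemma 8(2), applied inside $H$, shows that $f$ is open at $b'$.

The routes obtained satisfy $ta\lesssim1$ with $G\preceq t$. By the choice of $G$ they have $a=0$. So $H$ is endless from $b$, and all fences are respected. ∎

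### 4.4 The decision procedure

*Proof of Theorem 1.* Build the sentence $\mathrm{Win}(q_0,\kappa_0)$ and decide it by Lemma 5. Its truth value is the same in both scales.

If the instance is learnable, transfer gives a correct strategy with infinitesimal regret in all internal models. The sentence then holds by Proposition 13.

If the sentence holds, Proposition 12 and transfer give the standard assisted strategies required by Lemma 4. So the instance is learnable. ∎

The proof applies to every coin MDP. In a *simple parametric MDP* [19], each probability is a rational constant, a parameter $x$, or $1-x$. These are coin MDPs with all priorities even.

**Corollary 14.** *Consider a simple parametric MDP with a reachability or mean-payoff objective and parameter space $[0,1]^n$ or $(0,1)^n$. It is decidable whether, for every $\varepsilon>0$, one history-dependent strategy is $\varepsilon$-optimal for all parameter values. It is also decidable whether $\sup_\sigma\inf_\theta\mathbb P^\sigma_\theta[\text{reach the target}]=1$.*

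For the last claim, check in addition that $V_\theta(q_0)=1$ for all $\theta$.

## 5 Learning for MP under an Almost-Sure Parity Constraint

Now call a strategy correct if it satisfies the constraint with probability 1 in every model.

**Theorem 15.** *With this notion of correctness and a known support, learnability is decidable.*

*Proof.* No side is optional. Restrict the coin MDP to its almost-sure winning region, which depends only on the graph and has a memoryless winning strategy [4]. Use that strategy as the fallback. Lemmas 3 and 4 are unchanged.

Make one change to $\mathcal N(\kappa,S)$: also allow staying in an EC that is not good, provided it tosses a one-sided coin and no rough coin. Such an EC is not final.

In Proposition 12, touring such an EC forever without seeing the unseen side has probability 0 in every model. So the strategy is still correct. In Proposition 13, a limit set that has positive probability and tosses no one-sided coin also has positive probability in some model. So it is good, and the required stay action exists. The rest of both proofs is unchanged. ∎

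## 6 Conclusion

Whether correct learning can match an informed controller is decidable from the graph and the constraint alone. Three questions remain. We do not know the complexity of the problem. Our learners are obtained by overspill, and it would be useful to compute them. Finally, the proof uses that distinct coins vary independently, and we do not know whether the theorem extends to arbitrary semialgebraic sets of models.

## A Proof of Lemma 3

This is essentially in [1, 14]. The limit set is almost surely an EC [4], and it is good under a correct strategy. By the martingale law of large numbers applied to $h$, the MP almost surely equals $\mathrm{Val}_\theta(H)-\bar g$. So $V_\theta$ is at most the stopping value.

Conversely, follow an optimal stopping strategy for a long finite time. After stopping in $H$, play a near-optimal memoryless strategy that uses all actions of $H$. Fall back if stopping takes too long, if an edge of probability 0 occurs, or if the $i$-th visit to the least priority misses a deadline chosen to fail with probability $\varepsilon2^{-i}$. This strategy is correct and approaches the stopping value.

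Finally, telescoping gives $\mathbb E\sum_t\Delta_\theta(p_t)=V_\theta(q_0)-\mathbb E\,V_\theta(H)$, which yields the formula for the regret. ∎

## B Proof of Lemma 4

We use randomized rounding as in [13]. Let $1/\eta$ be a large integer. Round log-odds to a grid of mesh $\eta$, shifted by a uniformly random element of $\{0,\eta^2,\dots,\eta-\eta^2\}$. Leave odds $0$ and $\infty$ unchanged. This turns $\theta$ into a model $\hat\theta$ whose probabilities are within a factor $1+O(\eta)$ of those of $\theta$.

Let $T_i$ be the number of tosses of a coin until side $i$ has appeared $N$ times. It has mean $N/p_i$ and relative variance at most $1/N$. So for large $N$, independent of $\theta$, the estimate $\log(T_2/T_1)$ is within $\eta^2$ of the log-odds with probability at least $1-\eta$. Hence the rounded estimates equal the $\hat\theta$-odds with probability $1-O(\eta)$. Supplying them as assistance gives a correct ordinary strategy with $\mathrm{loss}_{\hat\theta}\le\eta$ with probability $1-O(\eta)$.

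It remains to pass from $\hat\theta$ to $\theta$. We argue for each shift and average; hats refer to $\hat\theta$. Stop at time $t$, or earlier if the accumulated $\hat\Delta$ exceeds $\eta$. The expected accumulated $\hat\Delta$ is $O(\eta)$. Some memoryless strategy with stopping has the same expected counts and stopping distribution in $\theta$ [16]. By (P), these change by a factor $1+O(\eta)$ in $\hat\theta$. Telescoping in $\hat\theta$ and letting $t\to\infty$ gives
$$\mathbb E_\theta\hat V(H)\ge\hat V(q_0)-O(\eta).$$

Almost surely, every limit point $f$ of the action frequencies is stationary in $\theta$. By (P), it is within a factor $1+O(\eta)$ of a frequency vector $\hat f$ that is stationary in $\hat\theta$. We have $(r+\hat g)\cdot\hat f=\mathrm{Val}_{\hat\theta}(H)$. So on runs of loss at most $\eta$, the MP is at least $\hat V(H)-O(\eta)$.

Lastly, $|\hat V-V_\theta|=O(\eta)$ by (P) and Lemma 3. The regret is therefore $O(\eta)$, uniformly in $\theta$. ∎

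## C Proof of Lemma 5

We use the embedding test. Let $K$ be a common subfield of two models, the second sufficiently saturated. For $x$ in the first, we embed $K(x)$ in the second.

Call two elements *comparable* if their absolute values are within a standard factor. Comparable elements lie in the same class, and so do $a$ and $a^n$. Every nonzero element of the real closure of $K$ has a power comparable to an element of $K$. So we may assume that $K$ is real closed.

Suppose each $x-a$, for $a\in K$, is comparable to an element of $K$. Factoring polynomials shows that the same holds for all of $K(x)$, in a way determined by the cut of $x$. Any realization of that cut will do.

Otherwise, translate and change sign so that $x>0$ is comparable to no element of $K$. Every nonzero element of $K(x)$ is then comparable to a monomial $cx^n$ determined by the cut. Let $d(x,c)$ be the class of $\max(x/c,c/x)$. This is an ultrametric with convex balls. We need $x'$ in the same cut such that the classes $d(x',c)$ compare with each other, and with those of $K$, as the $d(x,c)$ do.

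By saturation it suffices to treat finitely many $c>0$ and a finite list of classes of $K$, containing that of 1 and all $d(c,c')$. Let $\delta$ be the least $d(x,c)$.

- If $\delta$ is not listed, take a minimizing $c$. By density choose $y>1$ whose class has the same position in the list as $\delta$. Put $x'=cy^{\pm1}$, on the same side of $c$ as $x$.
- If $\delta$ is listed, let $c^-<x<c^+$ be the nearest minimizers. Put $x'=\sqrt{c^-c^+}$ if both exist. Otherwise put $x'=c^-y$ or $x'=c^+/y$, with $y\ge2$ of class $\delta$.

The ultrametric inequality gives the remaining distances and order relations. This proves quantifier elimination. All models contain $\mathbb Q$ with the trivial preorder, so the theory is complete. It is recursively axiomatized, hence decidable. ∎

## D Proof of Lemma 6

The polynomial class of an infinite number corresponds to the Archimedean class of its logarithm. In particular these classes are dense and have no greatest element, so they form a scale.

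Let $K$ be the real closure of the field generated by the tuple. Take logarithms modulo finite numbers. Since $K$ has finite transcendence degree, the $\log c$ for $c\in K_{>0}$ span a finite-dimensional real space $\Lambda$. It has a positive basis $\ell_1\ll\dots\ll\ell_d$.

Any logarithm outside $\Lambda$ can be written $\lambda\pm w$, with $\lambda\in\Lambda$, $w>0$ and $\ell_i\ll w\ll\ell_{i+1}$ for some $0\le i\le d$; missing bounds are omitted. The data $(\lambda,\pm,i)$ determine the order relations and the distances $d(\cdot,c)$ of Appendix C. So they determine the type over $K$. Hence $\log I$ contains all or none of the elements with given data.

By completeness of $\mathbb R$, the cut $\log I\cap\Lambda$ of the lexicographically ordered space $\Lambda$ is the upper or lower edge of a coset $\lambda+\mathrm{span}(\ell_1,\dots,\ell_i)$. The elements that fill this edge all have the same data. So either $I$ is everything, or it is a tame cut with $c=e^\lambda$ and with $O=\{a:a\preceq e^{\ell_i}\}$ or $O=\{a:a\prec e^{\ell_{i+1}}\}$. Here $\ell_0=0$. ∎

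## E Proof of Lemma 7

Let $J$ be an initial segment of $\mathbb Q$. Let $O_J$ be the ring of numbers bounded by a function of variables with index in $J$. For a number $a$, let $a_J\le\infty$ be the iterated ultralimit of $|a|$ over its other variables. Then $a\in O_J$ exactly when $a_J<\infty$. In that case $|a|\le a_J+1$, and $a=a_J$ if $a$ is a natural number.

Hence the level of an infinite number exists and is the index of one of its variables. The number $n_j$ has level $j$, so the levels form a scale.

(1) The index $i$ can be written with variables of index at most its level. The only other variables of $s_i$ are those of the sequence. Take their indices as the exceptional levels.

(2) Let $I$ be given by $c$ and $O=O_J$. An index $i\in O$ depends only on variables in $J$. Taking the above ultralimit of $s_i/c$, or of $c/s_i$, term by term therefore gives an internal set that agrees on $O$ with $\{i:s_i\in I\}$. By internal induction, $s_i\in I$ for all $i\in O$.

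It suffices to find $u\in I$ and $y\notin I$ such that $s_{i+1}/u\preceq i$ whenever $s_{i+1}\le y$. Indeed, if no term exceeds $y$, take $z=y$. Otherwise the last term $s_k\le y$ lies outside $I$, and $z=s_k/2$ works.

*Case $I=\{z:c/z\notin O\}$.* The internal inequality $c/s_i>i$ holds for all $i\in O$, so it holds for some $R\notin O$. Then $s_R\in I$. Take $u=\max(s_{R+1},c/R)$ and $y=c$. If $s_{i+1}\le y$, the ratio $s_{i+1}/u$ is at most 1 for $i\le R$, and at most $R$ for $i>R$.

*Case $I=\{z:z/c\in O\}$.* Apply (1) to $(s_{i+1}/c)_i$. Choose an integer $R\in O$ whose level is at least every exceptional level in $J$, and put $u=\max(s_{R+1},c)$. This settles all $i$ with $s_{i+1}\in I$. The remaining $i$ lie outside $O$.

If $O=\{a:a\prec\gamma\}$ with $\gamma>0$, take $y=c\gamma$. Then $s_{i+1}/u\le\gamma\preceq i$. Otherwise, by density, choose a positive $\gamma\notin O$ below all exceptional levels outside $J$, and take $y=c\gamma$. Then $s_{i+1}/c$ does not have exceptional level, so $s_{i+1}/u\preceq i$. ∎
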